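# Communication Rounds versus Oracle Calls in Distributed Non-smooth Convex Optimization with Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-smooth stochastic convex problems on $m$ nodes, the standard dimension-free methods offer two options: optimal communication with no parallel speedup, or linear speedup with quadratically more communication. We show that sub-Gaussian gradient noise allows a trade-off between them, even when the law of the noise is unknown and depends on the query point. We determine the minimax error after $T$ rounds of $K$ oracle calls, up to a factor $\sqrt{\ln 2T}$, whenever the noise bound for a batch of $K$ calls is at least the Lipschitz constant. It contains a new term of order $K^{-1/3}T^{-5/6}$. The method adds Gaussian noise to local subgradient steps, and its analysis rests on the functional Santaló inequality. The lower bound holds for all randomized methods.

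## 1 Introduction

Let $m$ nodes cooperate to solve
$$\min_{x\in Q\subseteq\mathbb R^n} f(x):=\frac1m\sum_{k=1}^m f_k(x).\tag{1}$$
Each $f_k:\mathbb R^n\to\mathbb R$ is convex and $M$-Lipschitz in the Euclidean norm. The set $Q$ is closed and convex, and a solution $x^*$ lies within distance $R$ of a given $x^0\in Q$. At any $x\in\mathbb R^n$, node $k$ can call an oracle that returns $\nabla f_k(x)+\xi$, a subgradient plus centered noise with $\mathbb E\|\xi\|^2\le\sigma^2$. Different calls use independent randomness. We seek $\hat x\in Q$ with $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon$, and we write $A=MR/\varepsilon$.

The mini-batch subgradient method uses
$$O(A^2)\ \text{rounds and}\quad O\Big(\frac{(M^2+\sigma^2/m)R^2}{\varepsilon^2}\Big)\ \text{calls per node}.\tag{2}$$
The stochastic sliding methods of Lan, Lee and Zhou [14] and of Dvinskikh and Gasnikov [8] use
$$O(A)\ \text{rounds and}\quad O\Big(\frac{(M^2+\sigma^2)R^2}{\varepsilon^2}\Big)\ \text{calls per node}.\tag{3}$$
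The number of rounds in (3) is optimal [1, 16], but the variance is no longer divided by $m$.

Dvinskikh and Gasnikov point out this loss. For smooth problems they ask whether optimal communication forces it, and for non-smooth problems they regard (3) as optimal. In the smooth case the factor $m$ has since been recovered; see [12] and its references. In the non-smooth case randomized smoothing recovers it with $O(n^{1/4}A)$ rounds [6], which depends on the dimension.

There is a reason to expect nothing between (2) and (3). For smooth objectives with bounded variance, Woodworth, Bullins, Shamir and Srebro [18] proved that the better of a mini-batch method and a single-node method is optimal up to logarithms. Their hard oracle, however, puts all its variance into a few directions.

We assume instead that the noise is a sub-Gaussian vector:
$$\mathbb E\exp\langle v,\xi\rangle\le\exp\Big(\frac{\sigma^2\|v\|^2}{2n}\Big)\quad\text{for all }v\in\mathbb R^n,\tag{4}$$
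where $\sigma>0$. The law of $\xi$ is unknown and may depend on $k$ and $x$ in any way. Up to a constant in $\sigma$, condition (4) implies the light-tail condition on $\|\xi\|$ used in [8], and it is strictly stronger. It holds, for example, for hinge, absolute and quantile losses with sub-Gaussian features. In these examples $M=O(1)$ and $\sigma^2=O(n)$, so the variance term dominates (3).

A *$(T,K)$-method* runs for $T$ rounds. In each round every node makes $K$ adaptive oracle calls, and then the nodes may exchange all their information. Randomization and arbitrary computations are allowed. Let $\mathcal E$ be the minimax expected error of $(T,K)$-methods under (4), maximized over $n$.

### 1.1 Contribution

- For $K\le\sigma^2/M^2$ we prove that, up to a factor $O(\sqrt{\ln 2T})$, the error $\mathcal E$ equals
$$\mathcal R:=\frac{MR}{\sqrt{KT}}+\min\Big\{MR,\frac{\sigma R}{\sqrt{mKT}}\Big\}+\min\Big\{\frac{MR}{\sqrt T},\ \frac{(M\sigma^2)^{1/3}R}{K^{1/3}T^{5/6}}\Big\}.\tag{5}$$
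Both the upper and the lower bound with the exponent $5/6$ are new, to our knowledge. For larger $K$ our bounds do not match in general.
- We show that (3) is not optimal under (4). With $O(A)$ rounds, the variance can be divided by $\sqrt{\min\{m,A\}}$, at the price of a logarithmic factor.
- For $A^{4/5}\le m\le \min\{A^2,\sigma^2/M^2\}$, linear speedup takes $\tilde\Theta((mA)^{2/3})$ rounds.

The method is based on the following idea. Local stochastic steps are biased, and an accelerated method accumulates the bias. We let each node add Gaussian noise whose variance is about $1/\theta$ times that of the oracle. The added noise replaces $f_k$ by a fixed nearby function, so its effect is paid for only once. The part of the bias that still accumulates is multiplied by $\theta$. Balancing the two effects gives (5).

### 1.2 Paper organization

Section 2 recalls an accelerated method with an inexact oracle. Section 3 builds such an oracle from local steps. Section 4 proves the lower bound, and Section 5 assembles the distributed method. Section 6 collects the main results, and Section 7 lists open questions.

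## 2 Stochastic convex optimization with an inexact oracle

The outer method is the Similar Triangles Method [10]. Put $A_t=t(t+1)/2$, and let $\Pi$ be the projection onto $Q\cap\{\|x-x^0\|\le R\}$.

> **Algorithm 1: STM.** Set $z^0=x^0$. For $t=1,\dots,T$:
> 1. Set $y^t=(A_{t-1}x^{t-1}+tz^{t-1})/A_t$ and obtain a random vector $G^t$.
> 2. Set $z^t=\Pi(z^{t-1}-tG^t/\Lambda)$.
> 3. Set $x^t=(A_{t-1}x^{t-1}+tz^t)/A_t$.

The next estimate is standard [5, 13]. We prove it in the form needed here. Throughout, the variance of a random vector is $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 1.** Suppose that, given the past, $G^t$ has variance at most $v^2$ and its mean $\bar G^t$ satisfies
$$-\delta\le\Phi(y^t+u)-\Phi(y^t)-\langle\bar G^t,u\rangle\le\lambda\|u\|^2+\delta\quad\text{for }\|u\|\le2R.\tag{6}$$
Then, with $\Lambda=8\lambda+vT^{3/2}/R$,
$$\mathbb E\Phi(x^T)-\Phi(x^*)\le\frac{8\lambda R^2}{T^2}+\frac{3vR}{\sqrt T}+2T\delta.$$

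*Proof.* Put $d^t=z^t-z^{t-1}$, so that $x^t-y^t=td^t/A_t$. Apply the upper bound in (6) at $x^t$, and the lower bound at $x^{t-1}$ and $x^*$. Since $t^2\le2A_t$,
$$A_t\Phi(x^t)\le A_{t-1}\Phi(x^{t-1})+t\Phi(x^*)+t\langle\bar G^t,z^t-x^*\rangle+\tfrac\Lambda4\|d^t\|^2+2A_t\delta.$$
The projection step gives
$$t\langle G^t,z^t-x^*\rangle\le\tfrac\Lambda2\big(\|z^{t-1}-x^*\|^2-\|z^t-x^*\|^2-\|d^t\|^2\big).$$
Moreover,
$$t\,\mathbb E\langle\bar G^t-G^t,z^t-x^*\rangle=t\,\mathbb E\langle\bar G^t-G^t,d^t\rangle\le t^2v^2/\Lambda+\tfrac\Lambda4\mathbb E\|d^t\|^2.$$
Summing over $t$ and dividing by $A_T$ bounds the error by $\Lambda R^2/T^2+2Tv^2/\Lambda+2T\delta$. ∎

## 3 Local method for a sub-Gaussian oracle

### 3.1 One noisy step

We write $W_2(X,Y)$ for the quadratic Wasserstein distance between the laws of $X$ and $Y$, and $h(X)$ for differential entropy. The relative entropy with respect to the standard Gaussian law is
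$$H(X)=\tfrac12\mathbb E\|X\|^2-h(X)+\tfrac n2\ln2\pi.\tag{7}$$
Conditional versions of $h$ and $H$ are averaged over the conditioning variable.

We use two known facts. First, a coupling of square-integrable laws is optimal if and only if it is concentrated on a cyclically monotone set [17, Theorem 5.10]. Second, Fathi [9, Theorem 1.1] proved the following form of the functional Santaló inequality:
$$W_2^2(X,Y)\le2H(X)+2H(Y)\quad\text{whenever }\mathbb EX=0.\tag{8}$$
For standard Gaussian $X$ this is Talagrand's inequality.

The next lemma is the main step of the upper bound. A perturbation of variance up to $n\theta$ produces an error of order $n\theta^2$ only.

**Lemma 2.** Let $0<\rho<1$ and $0<\theta\le1/4$. Let $X$ be square-integrable, and suppose that $\mathbb E[e^{\langle v,\xi\rangle}\mid X]\le e^{\theta\|v\|^2/2}$ for all $v$. Let $Z$ be standard Gaussian and independent of $(X,\xi)$, and put
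$$X^+=\rho X+\sqrt{1-\rho^2}\,(\xi+Z).$$
Then every $Y$ with $H(Y)<\infty$ satisfies
$$W_2^2(X^+,Y)\le\rho\,W_2^2(X,Y)+2(1-\rho)\big[H(Y)-H(X^+)+9n\theta^2\big].$$

*Proof.* Write $\rho=\cos\phi$, $\zeta=\xi+Z$ and $\kappa=3n\theta^2$. For $0\le u\le\phi$ put $X_u=X\cos u+\zeta\sin u$. Note that $\mathbb E[\zeta\mid X]=0$.

*Step 1: the noise is nearly Gaussian.* Let $\zeta'=a\xi+Z'$, where $a\in[0,1]$ and $Z'$ is a new standard Gaussian vector. Condition on $X$, and let $\tilde\xi$ be an independent copy of $\xi$. Under the standard Gaussian law, the relative density of $(\zeta,\zeta')$ has second moment
$$\mathbb Ee^{(1+a^2)\langle\xi,\tilde\xi\rangle}\le\mathbb Ee^{2\theta\|\xi\|^2}=\mathbb Ee^{2\sqrt\theta\langle\xi,Z\rangle}\le\mathbb Ee^{2\theta^2\|Z\|^2}=(1-4\theta^2)^{-n/2}\le e^\kappa.$$
By Jensen's inequality, $H(\zeta,\zeta'\mid X)\le\kappa$. In particular, $H(\zeta\mid X)\le\kappa$.

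*Step 2: $H(X^+)\le H(X_u)+\kappa$ for $0<u<\phi$.* Put $c=\cos\phi/\cos u$ and $c'=\sqrt{1-c^2}$. Then $\sin^2\phi=c^2\sin^2u+c'^2$, so $a=(\sin\phi-c\sin u)/c'$ lies in $[0,1]$. For this $a$, the vector $cX_u+c'\zeta'$ has the law of $X^+$. Data processing, the chain rule and convexity of relative entropy give
$$H(X^+)\le H(X_u)+H(\zeta'\mid X_u)\le H(X_u)+H(\zeta'\mid X,\zeta)\le H(X_u)+\kappa.$$

*Step 3: a correlation bound.* Fix $u\in(0,\phi)$ and put $S=\sin u$. Couple $Y$ optimally with $X_u$, conditionally independently of $(X,\zeta)$ given $X_u$. Given $X$, the pair $(\zeta,Y/S)$ is concentrated on a cyclically monotone set, so it is an optimal coupling. Apply (8) conditionally on $X$ and expand using (7):
$$\mathbb E\|\zeta\|^2-\tfrac2S\mathbb E\langle\zeta,Y\rangle\le2\kappa+n\ln2\pi+2n\ln S-2h(Y\mid X).$$
The data processing inequality $I(X;Y)\le I(X;X_u)$ reads
$$h(Y\mid X)\ge h(Y)-h(X_u)+h(\zeta\mid X)+n\ln S,$$
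and all terms on the right are finite. Step 1 gives $2h(\zeta\mid X)\ge\mathbb E\|\zeta\|^2+n\ln2\pi-2\kappa$. Together these yield
$$\mathbb E\|\zeta\|^2-\tfrac1S\mathbb E\langle\zeta,Y\rangle\le2\kappa+h(X_u)-h(Y).\tag{9}$$

*Step 4: integration.* The function $\psi(u)=W_2^2(X_u,Y)$ is Lipschitz. For the coupling of Step 3 we have $\psi(u')\le\mathbb E\|X_{u'}-Y\|^2$, with equality at $u'=u$. Also $\dot X_u=-X_u\tan u+\zeta/\cos u$. Hence, wherever $\psi$ is differentiable,
$$\psi'(u)=2\tan u\,\Big[-\mathbb E\langle X_u,X_u-Y\rangle+\mathbb E\|\zeta\|^2-\tfrac1S\mathbb E\langle\zeta,Y\rangle\Big].$$
Here $2\mathbb E\langle X_u,X_u-Y\rangle=\psi(u)+\mathbb E\|X_u\|^2-\mathbb E\|Y\|^2$. By (7), (9) and Step 2,
$$\psi'\le(2C-\psi)\tan u,\qquad C:=H(Y)-H(X^+)+3\kappa.$$
Thus $(\psi-2C)/\cos u$ is non-increasing. Comparing $u=0$ with $u=\phi$ proves the lemma. ∎

### 3.2 The local oracle

In this subsection $f$ denotes one of the functions $f_k$. Given $\lambda>0$, $\alpha\in(0,1/2]$ and $\theta\in(0,1/4]$, set
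$$\rho=1-\alpha,\quad\eta=\frac\alpha\lambda,\quad\bar s=\sigma\sqrt\alpha,\quad r=\frac{\bar s}{\lambda\sqrt\theta},\quad\tau=\frac{\lambda r^2}n.$$
Let $\Gamma_y\sim\mathcal N(y,r^2I/n)$, and let $H_y$ be relative entropy with respect to this law. Define
$$F_y(Y)=\mathbb Ef(Y)+\tau H_y(Y),\qquad\Phi(y)=\min_YF_y(Y).$$
The minimizer $Y_y$ has density proportional to $e^{-f/\tau}$ with respect to the law of $\Gamma_y$.

Up to normalization, $\Phi$ is the local entropy objective of Chaudhari et al. [3], who also estimate its gradient by Langevin steps. Our treatment of such steps as optimization in Wasserstein space follows Durmus, Majewski and Miasojedow [7]. Their bounds pay the full variance of the oracle, which Lemma 2 avoids.

> **Algorithm 2: Local$(y)$.** Draw $x_1\sim\mathcal N(y,r^2I/n)$. For $j=1,\dots,K$:
> 1. Call the oracle at $x_j$ to get $g_j$, and draw $Z_j\sim\mathcal N(0,r^2I/n)$.
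> 2. Set $x_{j+1}=y+\rho(x_j-y-\eta g_j)+\sqrt{1-\rho^2}\,Z_j$.
>
> Return $G=\alpha\sum_{j=1}^K\rho^{K-j}g_j$.

**Lemma 3.** We have
$$f-\frac{M^2}{2\lambda}\le\Phi\le f+Mr.\tag{10}$$
The mean $\bar G=\mathbb EG$ satisfies (6) at $y$ with
$$\delta=\frac{9\theta\bar s^2+\alpha M^2/2}{\lambda}+\rho^{K-1}\Big(4\lambda R^2+\frac{9M^2}\lambda\Big).$$
Furthermore, $\operatorname{Var}G\le v_0^2:=8\alpha M^2+8\bar s^2+16\min\{M^2,\bar s^2/\theta\}$.

*Proof. Approximation.* Put $w=W_2(Y_y,\Gamma_y)$. Talagrand's inequality gives
$$\mathbb Ef(\Gamma_y)-Mw+\tfrac\lambda2w^2\le\Phi(y)\le\mathbb Ef(\Gamma_y).$$
Since $f(y)\le\mathbb Ef(\Gamma_y)\le f(y)+Mr$, this proves (10). It also shows that $w\le2M/\lambda$.

*The inexact model.* Put $x_j'=x_j-\eta\nabla f(x_j)$. For any $Y$, an optimal coupling of $x_j$ with $Y$ and convexity give
$$W_2^2(x_j',Y)\le W_2^2(x_j,Y)+2\eta\big[\mathbb Ef(Y)-\mathbb Ef(x_j)\big]+\eta^2M^2.$$
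In the coordinates $\sqrt n(x-y)/r$, the transition from $x_j'$ to $x_{j+1}$ has the form required by Lemma 2. Indeed, the rescaled oracle noise has sub-Gaussian parameter
$$\frac{\rho^2\eta^2\sigma^2}{(1-\rho^2)r^2}\le\frac{\alpha\sigma^2}{\lambda^2r^2}=\theta.$$
Combine the two steps, using $(1-\rho)r^2/n=\eta\tau$ and $F_y(x_{j+1})\ge\Phi(y)$. With $\delta_0=(9\theta\bar s^2+\alpha M^2/2)/\lambda$ we obtain
$$W_2^2(x_{j+1}',Y)\le\rho W_2^2(x_j',Y)+2\eta\big[F_y(Y)-\Phi(y)+\delta_0\big].$$
The bracket is non-negative, so iteration gives
$$\tfrac\lambda2W_2^2(x_K',Y)\le\tfrac\lambda2\rho^{K-1}W_2^2(x_1',Y)+F_y(Y)-\Phi(y)+\delta_0.\tag{11}$$

Take $Y=Y_{y+u}$ with $\|u\|\le2R$, and put $b=\mathbb EY-y$. Then
$$F_y(Y)=\Phi(y+u)+\tfrac\lambda2\|b\|^2-\tfrac\lambda2\|b-u\|^2,\qquad W_2(x_1',Y)\le2R+3M/\lambda.$$
Unrolling the recursion gives $\mathbb Ex_K'=y-\bar G/\lambda$, so $W_2(x_K',Y)\ge\|b+\bar G/\lambda\|$. Substituting into (11) yields
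$$\Phi(y+u)-\Phi(y)-\langle\bar G,u\rangle\ge\tfrac\lambda2\|b-u+\bar G/\lambda\|^2-\delta\ge-\delta.$$

The function $\Phi-\frac\lambda2\|\cdot\|^2$ is an infimum of affine functions. Hence $\Phi(y+u)+\Phi(y-u)\le2\Phi(y)+\lambda\|u\|^2$. The lower bound at $-u$ now gives the upper bound in (6).

*Variance.* The weights in $G$ sum to at most $1$, and their squares sum to at most $\alpha$. Separating the subgradients from the martingale noise gives $\operatorname{Var}G\le2M^2+2\bar s^2$.

For a second bound, monotonicity of $\nabla f$ gives $\operatorname{Var}x_j'\le\operatorname{Var}x_j+\eta^2M^2$. By induction,
$$\operatorname{Var}x_j\le r^2+\eta^2(M^2+\sigma^2)/\alpha.$$
The vector $x_{K+1}+\rho G/\lambda$ has the law of $\Gamma_y$. Therefore $\operatorname{Var}G\le16\lambda^2r^2+8\alpha(M^2+\sigma^2)$. The smaller of the two bounds is at most $v_0^2$. ∎

## 4 Lower bounds for a sub-Gaussian oracle

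**Theorem 4.** Let $s=\sigma/\sqrt K$. There is an absolute constant $c>0$ such that, for all $m,K,T\ge1$,
$$\mathcal E\ge cR\Big[\frac M{\sqrt{KT}}+\min\Big\{M,\frac s{\sqrt{mT}}\Big\}+\min\Big\{\frac M{\sqrt T},\frac{(Ms^2)^{1/3}}{T^{5/6}},\frac s{T^{5/6}}\Big\}\Big].$$
The bound holds already for $Q=\mathbb R^n$, identical functions $f_k$, and Gaussian noise whose covariance depends on the query point.

The first two terms are classical [15, 20]. The construction starts from Nemirovski's chain [15], a wall function in the spirit of [2], and a random rotation as in [19]. The new element is that each link of the chain emits its own kind of noise and also penalizes that noise. A step along a noisy subgradient then fails to pass the link.

### 4.1 The instance

The parameters are an integer $N$ and numbers $\beta>0$ and $0<4G\le M_0\le M$. Put $\gamma=GR/(2N^{3/2})$ and $\Omega=\{0,1\}^N$.

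Write points as $x=(a,y)$ with $a\in\mathbb R^N$ and $y\in\mathcal Y=\mathbb R^{\Omega\times\{1,\dots,n'\}}$. Thus $n=N+2^Nn'$, and $n'$ will be large. A function $\varphi:\Omega\to\mathbb R$, called a *multiplier*, acts on $\mathcal Y$ as a diagonal matrix. Let $P_0=I$. For $i\ge1$, let $P_i$ be multiplication by $\omega_i$, and put
$$D_i=2P_i-I,\qquad\|y\|_i=\big(\|y\|^2+\|P_iy\|^2\big)^{1/2}.$$
Define
$$f=\max_{0\le i\le N}\ell_i,\qquad\ell_0(x)=M_0\|y\|-2\gamma N,\qquad\ell_i(x)=G(a_i+\|y\|_i)-\gamma i.$$
This function is convex and $M$-Lipschitz. Its minimum $f^*=-2\gamma N$ is attained at $y=0$, $a_i=-R/\sqrt N$, which is at distance $R$ from $x^0=0$.

Let $i(x)$ be the smallest maximizing index, and put $e_0=0$. We use the subgradient $(Ge_{i(x)},w)$ of $\ell_{i(x)}$, with $w=0$ if $y=0$. If $y\ne0$, then $w=\varphi y/\|y\|$. Here $\varphi\equiv M_0$ when $i(x)=0$. Otherwise $\varphi$ depends only on $\omega_{i(x)}$ and $|\varphi|\le2G$.

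The *type* of a query, and of its answer, is
$$\iota(x)=\max\Big(\{i(x)\}\cup\big\{i\ge1:\langle y,D_iy\rangle>\beta^2\|y\|^2\big\}\Big).$$
The oracle adds the noise $(0,\sigma P_{\iota(x)}\zeta)$ with $\zeta\sim\mathcal N(0,I_{\mathcal Y}/n)$. This noise satisfies (4). Finally, the function and the oracle are rotated by a Haar-distributed orthogonal matrix $O$. We work throughout in the coordinates $(a,y)$.

### 4.2 Reduction to linear combinations

A *list* is a sequence of queries, each determined by the answers to its predecessors and by the method's own randomness. We use two kinds of lists:

- all calls of rounds before $p$, followed by the calls of one node in round $p$;
- all calls, followed by the output regarded as one more query.

For any list, the run can be realized so that its queries $x_q$ and answers $g_q$ satisfy
$$x_q\in\operatorname{span}\{z_1,\dots,z_q,g_1,\dots,g_{q-1}\},\tag{12}$$
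where the $z_q\sim\mathcal N(0,I/n)$ are independent of each other and of the oracle's randomness.

To see this, freeze the randomness of the oracle and of the method, and draw $O$ gradually. At each moment $O$ is known on a subspace $E$ of the method's coordinates and is uniform among its orthogonal extensions. If a query leaves $E$, the image of its new unit component is uniform on the sphere of $(OE)^\perp$. We take this image to be the normalized projection of $z_q$. If an answer leaves $OE$, we draw the preimage of its new unit component uniformly on the sphere of $E^\perp$. This proves (12).

For each call $q$ and each $i\in\{0,\dots,N\}$, draw in advance an independent copy $\zeta_{q,i}$ of $\zeta$, to be used if the call has type $i$. We call it a *seed of level $i$*. The $\mathcal Y$-parts of the $z_q$ also count as seeds of level $0$.

Fix a small $\nu>0$, and apply the law of large numbers to the Gram matrix of the seeds in each cell $\omega$. With probability tending to $1$ as $n'\to\infty$,
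$$\Big\|\sum_\zeta\varphi_\zeta\zeta\Big\|^2\in[1-\nu,1+\nu]\cdot\sum_\zeta2^{-N}\sum_\omega\varphi_\zeta(\omega)^2\tag{13}$$
simultaneously for all multipliers, and the $a$-parts of all $z_q$ have norm at most $\nu$. We argue on this event.

Below, $o(1)$ denotes a quantity that tends to zero with $\nu$, uniformly in $n'$ and in the method. We fix $\nu$ small enough and then let $n'\to\infty$. Conclusions about types and errors refer to the actual run, so those obtained from different lists combine by a union bound.

Consider a query $x=(a,y)$ and put $r=\|y\|$. Let $c_q$ be the coefficient of $g_q$ in its representation (12), and let $w_q$ be the $\mathcal Y$-part of the subgradient at $x_q$. We need four facts.

**(F1)** $a=G\sum_qc_qe_{i(x_q)}+o(1)r$.

The $\mathcal Y$-parts of $z_1,g_1,z_2,g_2,\dots$ have bounded norms. Each contains a seed absent from its predecessors, so by (13) it is at distance at least $\min\{1,\sigma\}/2$ from their span. Hence all coefficients in (12) are $O(r)$, with a constant independent of $n'$ and $\nu$. This gives (F1). It also shows that $r=0$ forces $x=0$, which has type $1$ and $w=0$.

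**(F2)** Suppose all preceding answers have type at most $j$. Then $y$ and the $\mathcal Y$-parts of these answers are sums $\sum\varphi_\zeta\zeta$ over seeds of level at most $j$, with multipliers depending only on $\omega_1,\dots,\omega_j$. For $i>j$,
$$a_i=o(1)r,\qquad\langle y,D_iy\rangle=o(1)r^2.$$

The first statement follows by induction along the list. The second follows from (F1) and (13).

**(F3)** In the situation of (F2), if $i>j$ and $\ell_i(x)\ge\ell_0(x)$, then $r\le4\gamma N/M_0$. If $j<N$, then $f(x)-f^*\ge\gamma N$.

Indeed, $\ell_i(x)\le2Gr\le M_0r/2$, and $a_N+\|y\|_N\ge0$.

**(F4)** Let $J$ be a final segment of the preceding answers with $M_0\sqrt{|J|}\le\sigma/70$. Then $t:=\sigma(\sum_{q\in J}c_q^2)^{1/2}\le2r$.

In $y-\sum_{q\in J}c_qw_q$, the noise seed of $q\in J$ appears exactly with the multiplier $\sigma c_qP_{\iota(x_q)}$. By (13) and Cauchy–Schwarz, $r\ge(\sqrt{(1-\nu)/2}-1/70)\,t\ge t/2$.

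### 4.3 Proof of Theorem 4

For three choices of parameters we show that the output has error at least $\gamma N=GR/(2\sqrt N)$, with probability tending to $1$. Each choice gives one term of the theorem for some rotation $O$.

*First term.* Take $N=KT+1$, $M_0=4G=M$ and $\beta=1$. Suppose the preceding types are at most $j$, and let $i>j+1$. If $\ell_i(x)\ge\ell_0(x)$, then (F2) and (F3) give $\ell_{j+1}(x)-\ell_i(x)\ge\gamma-o(1)>0$. So the new type is at most $j+1$. Each round raises the largest type by at most $K$, and (F3) applies to the output.

*Second term.* Take $N=1$, $\beta=1$ and $M_0=4G=\min\{M,\sigma/(70\sqrt{mKT})\}$. Apply (F4) to the output, with $J$ the set of all calls. With (F1) it gives $a_1\ge-r$. Hence $f\ge\ell_1\ge-\gamma=f^*+\gamma$.

*Third term.* Take
$$N=T+1,\quad M_0=\min\Big\{M,\frac s{70}\Big\},\quad G=\min\Big\{\frac{M_0}4,\Big(\frac{M_0s^2}{200N}\Big)^{1/3}\Big\},\quad\beta=\frac Gs.$$
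By (F3), it suffices to prove that all answers in round $p$ have type at most $p$. Assume this for the earlier rounds, and use the list of one node in round $p$.

Let $\varphi$ range over multipliers depending only on $\omega_1,\dots,\omega_{p-1}$, and define
$$\mathcal U=\operatorname{span}\{\varphi\zeta:\zeta\text{ has level}<p\},\qquad\mathcal V=\operatorname{span}\{\varphi P_p\zeta:\zeta\text{ has level }p\}.$$
Let $d_1$ and $d_2$ be the distances to $\mathcal U$ and to $\mathcal U+\mathcal V$. Both subspaces are invariant under these multipliers, so $d_l(\varphi y)\le\max|\varphi|\,d_l(y)$ for $l=1,2$.

We prove by induction over the node's calls that every answer has type at most $p$ and satisfies
$$\begin{aligned}&d_2(w_q)\le2G&&\text{if its type is }p,\\&d_1(w_q)\le G,\quad d_2(w_q)\le\beta G&&\text{if its type is less than }p.\end{aligned}\tag{14}$$

Consider the next query. We may assume $r>0$. Let $J$ be the node's preceding answers in this round, so that $t\le2r$ by (F4). Define $t_p$ like $t$, using only answers of type $p$. By Cauchy–Schwarz, the corresponding sums of $|c_q|$ are at most $t/s$ and $t_p/s$.

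Write $d_l=d_l(y)$. The $\mathcal Y$-parts of the $z_q$ and of answers from earlier rounds lie in $\mathcal U$, as does noise of type less than $p$. Noise of type $p$ lies in $\mathcal V$. Thus (13) and (14) give
$$d_1\ge\sqrt{(1-\nu)/2}\;t_p-M_0t_p/s-Gt/s\ge t_p/2-2\beta r$$
and $d_2\le2\beta t_p+\beta^2t$. Consequently,
$$t_p\le2d_1+4\beta r,\qquad d_2\le4\beta d_1+10\beta^2r.\tag{15}$$

Let $y'=u+v$, with $u\in\mathcal U$ and $v\in\mathcal V$, be the orthogonal projection of $y$ onto $\mathcal U+\mathcal V$. By (13), $\langle y',D_py'\rangle=\|v\|^2+o(1)r^2$. Also $\|v\|^2\ge d_1(y')^2=d_1^2-d_2^2$. Replacing $y'$ by $y$ changes the quadratic form by at most $2rd_2$. Since $d_2\le r$, it follows from (15) that
$$\langle y,D_py\rangle\ge d_1^2-3rd_2-\beta^2r^2\ge\tfrac12d_1^2-103\beta^2r^2.\tag{16}$$

Now let $i>p$. By (F1), (F2) and (15),
$$a_p-a_i\ge-\beta t_p-2\beta^2r\ge-2\beta d_1-6\beta^2r.$$
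By (F2) and (16),
$$\|y\|_p-\|y\|_i=\frac{\langle y,(D_p-D_i)y\rangle}{2(\|y\|_p+\|y\|_i)}\ge\frac{d_1^2}{12r}-26\beta^2r,$$
because the denominator lies in $[4r,6r]$. Adding these bounds and minimizing over $d_1$ gives
$$\ell_p(x)-\ell_i(x)\ge\gamma-44G\beta^2r.$$
If $\ell_i(x)\ge\ell_0(x)$, then by (F3) the right side is at least $\gamma\big(1-176NG^3/(M_0s^2)\big)>0$. So no index $i>p$ is maximizing. Together with (F2), this shows that $\iota(x)\le p$.

It remains to check (14) for the new answer. If $i(x)=p$, then $\|w\|\le2G$ and we are done. Otherwise $d_l(w)\le M_0d_l/r$, and we note that $M_0\beta\le G/70$. Since $d_1\le r$ and $\beta\le1/280$, inequality (15) gives $d_2\le5\beta r$. Hence $d_2(w)\le2G$.

If the type is less than $p$, then $\langle y,D_py\rangle\le\beta^2r^2$. Now (16) gives $d_1\le15\beta r$, and (15) gives $d_2\le70\beta^2r$. Hence $d_1(w)\le G$ and $d_2(w)\le\beta G$. This completes the induction. ∎

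## 5 Decentralized distributed optimization

The distributed method is STM in which $G^t$ is the average of the vectors Local$(y^t)$ computed independently by the $m$ nodes. Each round requires one average of $n$-dimensional vectors.

On a connected network of diameter $d$, a spanning tree computes this average in $O(d)$ steps between neighbors. Moreover, $d=O(\sqrt\chi\ln2m)$, where $\chi$ is the ratio of the largest to the smallest positive Laplacian eigenvalue [4]. So $T$ rounds cost $\tilde O(\sqrt\chi\,T)$ communication steps in the units of [8]. The lower bound on rounds holds on every network, since it allows complete exchange of information.

**Theorem 5.** Let $K\ge1+6\ln2T$ and $\theta\in(0,1/4]$. Set
$$\alpha=\frac{3\ln2T}{K-1},\qquad B=M^2+T\alpha M^2+\frac{M\bar s}{\sqrt\theta}+T\theta\bar s^2,\qquad\lambda=\frac{T\sqrt B}R,$$
where $\bar s=\sigma\sqrt\alpha$. Under (4), the distributed method satisfies
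$$\mathbb Ef(x^T)-f(x^*)\le CR\Big[\frac MT+\frac{M\sqrt\alpha}{\sqrt T}+\frac{\sqrt{M\bar s}}{\theta^{1/4}T}+\frac{\bar s\sqrt\theta}{\sqrt T}+\frac{\bar s+\min\{M,\bar s/\sqrt\theta\}}{\sqrt{mT}}\Big]\tag{17}$$
with an absolute constant $C$.

*Proof.* Let $\Phi$ be the average of the functions built from the $f_k$ in Section 3.2. By Lemma 3, Lemma 1 applies with $v=v_0/\sqrt m$. By (10), the error is at most
$$Mr+\frac{M^2}{2\lambda}+\frac{8\lambda R^2}{T^2}+\frac{3v_0R}{\sqrt{mT}}+2T\delta.$$
Since $\rho^{K-1}\le(2T)^{-3}$, this is $O\big(\lambda R^2/T^2+B/\lambda+v_0R/\sqrt{mT}\big)$. Substituting $\lambda$ gives (17). ∎

## 6 Main Results

**Theorem 6 (minimax error).** There are absolute constants $c,C>0$ such that, for all $m,T\ge1$ and $1\le K\le\sigma^2/M^2$,
$$c\,\mathcal R\le\mathcal E\le C\sqrt{\ln2T}\;\mathcal R,$$
where $\mathcal R$ is defined in (5).

*Proof.* Here $s\ge M$, so the lower bound is Theorem 4.

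The point $x^0$ has error at most $MR$. The mini-batch subgradient method has error $O(MR/\sqrt T+\sigma R/\sqrt{mKT})$. These two bounds suffice if $K<1+6\ln2T$.

Otherwise $\bar s\ge M$, and we use Theorem 5 with $\theta=\frac14\big(M/(T\bar s)\big)^{2/3}$. The bracket in (17) becomes
$$O\Big(\frac{M\sqrt\alpha}{\sqrt T}+\frac{\bar s}{\sqrt{mT}}+\frac{(M\bar s^2)^{1/3}}{T^{5/6}}\Big).$$
Since $\alpha\le6\ln(2T)/K$, the best of the three methods attains the claimed bound. ∎

We now restate the bounds in terms of the factor $P$ by which the variance in (3) is divided.

**Theorem 7 (rounds needed for a speedup).** Let $A\ge1$ and $1\le P\le\min\{m,A^2\}$.

1. If $P\le\sqrt m$ or $P\ge A^{4/5}$, then error $\varepsilon$ is attained with
$$O\big(A+(PA)^{2/3}\big)\ \text{rounds and}\quad O\Big(\frac{(M^2+\sigma^2/P)R^2}{\varepsilon^2}\ln2A\Big)\ \text{calls per node}.$$
2. If $\mathcal E\le\varepsilon$ and $KT\le\sigma^2R^2/(P\varepsilon^2)$, then $T=\Omega\big(\min\{(PA)^{2/3},P^{3/2}\}\big)$.

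For $P\ge A^{4/5}$, both bounds on the number of rounds are of order $(PA)^{2/3}$.

*Proof.* For part 1, let $C_1$ be a large constant. Take $\theta=1/(4P)$ and $T=\lceil C_1(A+(PA)^{2/3})\rceil$. Let $K\ge1+6\ln2T$ be the least integer with
$$\alpha(M^2+\sigma^2/P)\le T\varepsilon^2/(C_1R^2).$$
Every term in (17) is then $O(\varepsilon/\sqrt{C_1})$. For the third term, use $T^3\ge C_1^3P^2A^2$. For the minimum in the last term, use its second entry if $P^2\le m$. If $P\ge A^{4/5}$, use its first entry and $mT\ge C_1A^2$. Since $T=O(A^2)$, the bound on $KT$ follows.

For part 2, substitute $s^2\ge PT\varepsilon^2/R^2$ into the last term of Theorem 4. This gives $T=\Omega(\min\{A^2,(PA)^{2/3},P^{3/2}\})$. Finally, $(PA)^{2/3}\le A^2$. ∎

**Table 1.** Bounds under (4), without constants and logarithms.

| Algorithm | Rounds | Calls per node, in units of $R^2/\varepsilon^2$ |
|---|---|---|
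| Mini-batch subgradient method | $A^2$ | $M^2+\sigma^2/m$ |
| Stochastic sliding [8, 14] | $A$ | $M^2+\sigma^2$ |
| Theorem 7 with $P=\sqrt{\min\{m,A\}}$ | $A$ | $M^2+\sigma^2/\sqrt{\min\{m,A\}}$ |
| Theorem 7 with $P=m\in[A^{4/5},A^2]$ | $(mA)^{2/3}$ | $M^2+\sigma^2/m$ |

When $\sigma^2\ge mM^2$, the number of rounds in the last row is optimal for its number of calls, up to logarithms. With $O(A)$ rounds, the speedup is $O(A^{2/3})$ however many nodes are available.

## 7 Discussion

The following questions remain open.

- For $K>\sigma^2/M^2$, Theorems 4 and 5 do not match in general. With $O(A)$ rounds and sufficiently many nodes, the best speedup lies between $A^{1/2}$ and $A^{2/3}$, up to logarithms. The lower bound needs a wall of slope $O(s)$, because subgradients of a steeper wall help a node cancel its noise.
- The upper bound holds in every dimension. The lower bound fixes $\sigma$ and uses a dimension at least exponential in $T$. It therefore does not settle specific statistical models in which $\sigma^2$ is proportional to $n$.
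- On a network, our method pays a factor of the diameter in every round. We have not shown that this factor is necessary for the term $(PA)^{2/3}$.
- Lemma 2 does not involve the objective. It may also help to find the corresponding trade-offs for smooth and for strongly convex problems.

## References

1. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
2. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
3. P. Chaudhari et al. Entropy-SGD: biasing gradient descent into wide valleys. ICLR, 2017.
4. F. Chung, V. Faber, T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.* 7, 1994.
5. O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 2014.
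6. J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22, 2012.
7. A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR* 20, 2019.
8. D. Dvinskikh, A. Gasnikov. Decentralized and parallel primal and dual accelerated methods for stochastic convex programming problems. *J. Inverse Ill-Posed Probl.* 29, 2021.
9. M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electron. Commun. Probab.* 23, 2018.
10. A. Gasnikov, Yu. Nesterov. Universal method for stochastic composite optimization problems. *Comput. Math. Math. Phys.* 58, 2018.
11. A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, M. Zaheer. Understanding outer optimizers in Local SGD: learning rates, momentum, and acceleration. arXiv:2509.10439, 2025. (An earlier analysis of local stochastic steps inside an accelerated outer method, for smooth objectives.)
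12. N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.
13. G. Lan. An optimal method for stochastic composite optimization. *Math. Program.* 133, 2012.
14. G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.* 180, 2020.
15. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
16. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018.
17. C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
18. B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
19. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
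20. B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.
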